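# A Dichotomy for Asymmetric Weighted Model Counting of Infinite CNF Theories with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric weighted first-order model counting asks for the probability of a fixed query when each ground atom has its own independent probability. Gribkoff, Van den Broeck and Suciu proved a PTIME versus #P-hard dichotomy for a two-variable fragment of CNF with negation. We prove the dichotomy for every set of equality-free clauses, finite or infinite, of any arity, with existentially quantified relations allowed, and for all Boolean combinations of such sets. This includes queries that are neither first-order nor monotone, such as Datalog queries with negated input atoms. The easy cases are computed by inclusion/exclusion and independent products, and for finite CNFs we can decide which case holds. Under the counting exponential time hypothesis, every other case needs time exponential in the domain size.

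## 1 INTRODUCTION

Weighted first-order model counting is the common core of inference in statistical relational models and of query evaluation in probabilistic databases (PDBs). In its *asymmetric* form each ground atom has its own weight, so it accommodates arbitrary evidence. Lifted inference tries to solve it by splitting the query into independent parts. The basic question is whether every query that resists such splitting is intractable.

Dalvi and Suciu (2012) answered this question for monotone CNF sentences. Gribkoff, Van den Broeck and Suciu (2014) added negation. They proved a dichotomy for a two-variable fragment and conjectured one for all finite CNFs. Amarilli and Ceylan (2022) allowed infinitely many clauses, and hence recursion, but only for monotone queries of arity two. Negation is an obstacle to the monotone proofs, which switch off unwanted tuples by fixing their values. With negation there may be no harmless value, and recursion lets the effect of an unwanted tuple travel arbitrarily far. This paper handles negation, recursion and arbitrary arity together.

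Our first contribution, in Section 3, is a notion of lifted plan and an algorithm **Lift\*** that finds a plan for a finite CNF whenever there is one.

The second and main contribution, in Section 4, is that every Boolean combination of CNF theories, finite or infinite, either has a plan or is #P-hard. The theorem holds for a still larger, semantically defined class of queries. Its reductions use domains of linear size, which gives an exponential lower bound. The proof does not rely on any earlier dichotomy.

Section 5 applies the theorem to examples, and Section 6 explains what changes with equality or with restricted probabilities.

## 2 BACKGROUND

### 2.1 RELATIONAL LOGIC

Fix a finite relational vocabulary, finitely many constants, and an infinite set $\Omega$ of further names, called *elements*. Distinct names denote distinct objects. A *tuple* is a ground atom. The *support* of a tuple or literal is the set of elements in it; constants do not count.

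Our recursion turns elements into constants and discards tuples. We therefore work in a *frame*: a set $\mathcal T$ of tuples and a truth assignment $D$ to all other tuples, both invariant under permutations of $\Omega$. In the *standard* frame, $\mathcal T$ contains every tuple. Let $r$ be the largest size of a support in $\mathcal T$.

A *pattern* is a finite set of literals over $\mathcal T$. A *world* on a finite nonempty $X\subset\Omega$ consists of one literal for each tuple of $\mathcal T$ supported inside $X$. Given a world $A$ on $X$ and a function $\varphi:X'\to X$, the *pullback* $\varphi^*A$ is the world on $X'$ that gives each tuple $t$ the value of $\varphi(t)$ in $A\cup D$. Pullbacks rename, delete and duplicate elements. A class of worlds is *closed* if it is closed under pullbacks.

A *CNF theory* is any set of universally quantified clauses without equality or function symbols. It may use *hidden* relations outside the vocabulary. A world satisfies the theory if some interpretation of the hidden relations makes all clauses true. The models form a closed class in the standard frame, since the hidden relations can be pulled back too. For example, the worlds in which a Datalog program with negated input atoms fails to derive its goal are the models of such a theory.

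A *query* is a function from worlds to a finite set of rationals. We identify a class with its 0/1 indicator.

**Definition 2.1.** A query $Q$ is *stable* if

1. $Q(\varphi^*A)=Q(A)$ whenever $\varphi$ is surjective, and
2. $Q$ is eventually constant on every infinite sequence of worlds in which each is a restriction of the next.

Closed classes are stable. Indeed, for surjective $\varphi$ the worlds $A$ and $\varphi^*A$ are pullbacks of each other, and along a sequence as in (2) membership changes at most once. Boolean and linear combinations of stable queries are stable. Another stable query is "the shortest directed cycle has prime length".

### 2.2 WEIGHTED MODEL COUNTING

A PDB on $X$ gives each tuple of $\mathcal T$ supported inside $X$ a rational probability, and tuples are independent. We write $\Pr(Q)$ for the expected value of $Q$. The query is fixed and the PDB is the input. By normalization, we may instead give nonnegative weights to the two literals of each tuple, provided they are not both zero.

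We reduce from #BIS, also known as #PP2CNF: given $\mathcal E\subseteq[n]\times[n]$, count the pairs $I,J\subseteq[n]$ for which $\mathcal E(I,J):=|\mathcal E\cap(I\times J)|$ is zero.

**Theorem 2.2** (Provan and Ball, 1983; Brand, Dell and Roth, 2019). *#BIS is #P-hard. Under the counting exponential time hypothesis (#ETH), it cannot be solved in time $2^{o(n)}$.*

Call $Q$ *hard* if #BIS has a polynomial-time Turing reduction to $\Pr(Q)$ that uses only PDBs with $O(n)$ elements. Call $Q$ *hard over* a pattern $G$ if, in addition, all literals of $G$ are certain in these PDBs.

## 3 ALGORITHM LIFT\*

### 3.1 DEFINITIONS

For patterns $F,F'$ and a finite $e\subset\Omega$, write $F\le_e F'$ if some function on elements fixes $e$ pointwise, is injective on the support of each literal of $F$, and sends $F$ into $F'$. When $e=\emptyset$ we write $F\le F'$ and say that $F$ *maps to* $F'$.

An *$e$-tree* is a pattern defined by downward induction on $|e|$. If $|e|>r$, it is empty. Otherwise it is the union of a set of literals with support $e$ and finitely many *branches*. Each branch is an $(e\cup\{a\})$-tree for some $a\notin e$, and distinct branches share no element outside $e$. Every literal of an $e$-tree thus contains $e$.

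Two $e$-trees are *equivalent* if each is $\le_e$ the other. Deleting duplicate sibling branches from the bottom up gives an equivalent *reduced* tree. There are finitely many reduced $e$-trees up to renaming, and they can be listed. Hence every pattern $F$ has, up to equivalence, a greatest $e$-tree $F{\downarrow}e$ with $F{\downarrow}e\le_eF$: take the union, disjoint outside $e$, of all reduced ones that are $\le_e F$. Let $K$ be the largest number of literals in a reduced $\emptyset$-tree.

A *clause set* $\mathcal O$ is a set of nonempty patterns, each with at most $K$ literals, that is closed under renaming elements. There are finitely many clause sets. The query $[\mathcal O]$ says that the world contains no member of $\mathcal O$.

Link two tuples if they occur in a common member of $\mathcal O$. The connected components of $\mathcal T$ are the *blocks*. The *root* of a block is the intersection of the supports of its tuples. We call $\mathcal O$ *decomposable* if each block has a nonempty root or is a single tuple.

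A block $\mathcal B$ with root $e$ is invariant under permutations of $\Omega\setminus e$. To see this, take $a,b\notin e$ and a fresh element $z$. Each of the transpositions $(a\,z)$ and $(b\,z)$ fixes some tuple of $\mathcal B$, so it preserves $\mathcal B$. Therefore so does $(a\,b)$.

If $e\ne\emptyset$, we may thus declare the elements of $e$ to be constants and use $\mathcal B$ in place of $\mathcal T$. The query that forbids the members of $\mathcal O$ lying in $\mathcal B$ is then a *factor* of $\mathcal O$. It has a smaller value of $r$.

**Definition 3.1.** A query is *liftable* if it equals a rational linear combination $\sum_i a_i[\mathcal O_i]$, where each $\mathcal O_i$ is decomposable and all its factors are liftable. The resulting recursive expression is a *plan*.

The sum plays the role of inclusion/exclusion after cancellation. The blocks play the role of decomposable conjunctions and decomposable universal quantifiers.

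### 3.2 ALGORITHM DESCRIPTION

The input is a Boolean combination of queries that each forbid finitely many patterns up to renaming. Finite CNFs without hidden relations have this form, and so do factors.

> **Algorithm Lift\*($Q$)**
>
> Step 1: List all clause sets and compute their blocks.
>
> Step 2: Keep the decomposable ones on all of whose factors Lift\* succeeds.
>
> Step 3: If $Q$ is a linear combination of the queries kept, return the plan.
>
> Otherwise **FAIL**.

**Theorem 3.2.** *Lift\* terminates, and it succeeds exactly when its input is liftable. For every liftable query, $\Pr(Q)$ is computable in polynomial time.*

*Proof.* There are finitely many pairs of tuples up to renaming, and composition of invariant relations can be computed on these types of pairs. This gives the transitive closure of the link relation, and hence the blocks and their roots. There are finitely many blocks up to renaming, and the recursion has depth at most $r$.

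Step 3 involves some number $m$ of queries that forbid patterns with at most $k$ elements each. Restricting a world to one witness for each violated query preserves all $m$ truth values. It is therefore enough to solve the linear system given by the worlds with at most $mk+1$ elements.

To evaluate a plan on $X$, use linearity and the independence of distinct blocks. Polynomially many blocks contain a tuple supported inside $X$. A block with root $e\neq\emptyset$ contributes the probability of its factor on $X\setminus e$. Single tuples, and the case $X=e$, have bounded size. ∎

## 4 MAIN COMPLEXITY RESULT

We first recall the result being strengthened. A *Type-1* query is a finite CNF in the variables $x,y$ whose atoms have the forms $R_i(x)$, $S_i(x,y)$ and $T_i(y)$.

**Theorem 4.1** (Gribkoff et al., 2014). *For a Type-1 query $Q$, either their algorithm $\mathrm{Lift}^{\mathrm R}$ computes $\Pr(Q)$ in polynomial time, or computing $\Pr(Q)$ is #P-hard.*

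Our main result is the following.

**Theorem 4.2.** *Let $Q$ be a stable query, for instance a Boolean combination of finite or infinite CNF theories. If $Q$ is liftable, then $\Pr(Q)$ is computable in polynomial time. Otherwise $Q$ is hard. In that case computing $\Pr(Q)$ is #P-hard, and under #ETH it cannot be done in time $2^{o(|X|)}$ times a polynomial in the input length.*

Section 7 gives the proof, with the gadget constructions in the appendix. The exponent cannot be improved in general: a Type-1 query can be evaluated with $2^{O(|X|)}$ operations by enumerating its unary relations.

**Corollary 4.3.**

*(a) If Lift\* fails on a Boolean combination of finite CNFs without hidden relations, then that query is hard.*

*(b) Over a fixed vocabulary and set of constants, all but finitely many stable Boolean queries are hard, and the exceptions are first-order definable.*

*Proof.* Part (a) follows from Theorems 3.2 and 4.2. For (b), a liftable query is a function of the finitely many first-order queries $[\mathcal O]$. ∎

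Part (a) gives the complete algorithm for CNF that Gribkoff et al. sought. Our search for a plan differs from theirs, and we make no claim about the particular strategy of $\mathrm{Lift}^{\mathrm R}$.

## 5 PROPERTIES OF THE DICHOTOMY

The proof supplies a simple test for hardness. A pattern is *feasible* for a closed class $C$ if some world of $C$ contains it. Let $U,V$ be disjoint finite sets of elements, and let $E$ be the set of literals of a pattern $F$ that meet both. The *dissociation* of $F$ is
$$F^{U|V}=(F\setminus E)\ \cup\ E[V'/V]\ \cup\ E[U'/U],$$
where $U',V'$ are fresh copies of $U,V$. We call $C$ *local* if every dissociation of an infeasible pattern is infeasible. Proposition 7.2 shows that a closed class that is not local is hard.

### 5.1 RECURSION WITH NEGATION

Say that $x$ is strictly preferred to $y$ if $S(x,y)\wedge\neg S(y,x)$, and consider the query "strict preference is acyclic". It is a CNF theory with one clause per cycle length. It is not first-order, and it is not monotone in $S$ in either direction.

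A strict cycle on $a,b,c$ is infeasible. Dissociating $\{a\}$ from $\{b\}$ turns it into a path, which is feasible. So the query is hard.

### 5.2 A FOUR-VARIABLE CLAUSE

Gribkoff et al. left open the asymmetric complexity of
$$S(x_1,y_1)\vee\neg S(x_1,y_2)\vee\neg S(x_2,y_1)\vee S(x_2,y_2).$$
The pattern $\{\neg S(a_1,b_1),S(a_1,b_2),S(a_2,b_1),\neg S(a_2,b_2)\}$ is infeasible. After dissociating $\{a_1\}$ from $\{b_1\}$, it is contained in the model whose only true tuples are $S(a_1,b_1)$, $S(a_1,b_2)$ and $S(a_2,b_1)$. So the query is hard. The same holds for their typed version, since an untyped instance is a square typed one.

## 6 EXTENSIONS AND LIMITATIONS

### 6.1 EQUALITY AND QUANTIFIER ALTERNATION

With equality, infinite theories have tractable cases of another kind. Take the clause $\neg S(x,y)\vee\neg S(x,z)\vee y=z$ and forbid all directed cycles. The models are rooted forests, so their probability is a determinant by the matrix-tree theorem (Tutte, 1948). This query is not first-order, so it has no plan. We do not classify theories with equality. Nor do we cover all of first-order logic: $\forall x\exists y\,S(x,y)$ is not stable.

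### 6.2 RESTRICTED PROBABILITIES

For monotone CNFs, hardness persists with probabilities in $\{0,\frac12,1\}$ (Kenig and Suciu, 2021). This does not extend to negation unless #P-hard problems are tractable. The Type-1 query $S(x,y)\Leftrightarrow(R(x)\oplus T(y))$ is hard, as the pattern $\{R(a),S(a,b),T(b)\}$ shows. With those three probabilities, however, it only asks for the number of solutions of a linear system modulo 2.

## 7 PROOF OF THEOREM 4.2

We use the following consequence of closure throughout. If $F\le F'$ and $F'$ is feasible, then every finite nonempty $X$ containing the elements of $F$ carries a world of the class that contains $F$. To get it, extend the map to $X$ and pull back. In particular, a world belongs to the class exactly when it is feasible as a pattern.

The next three statements are proved in the appendix.

**Lemma 7.1.** *Let $C$ be closed, local and nonempty.*

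*(a) A pattern $F$ is feasible iff $F{\downarrow}\emptyset$ is. Hence a frame has finitely many local closed classes.*

*(b) For a maximal feasible $\emptyset$-tree $c$, the worlds $A$ with $A{\downarrow}\emptyset\le c$ form a closed class $C_c\subseteq C$. A pattern $F$ is feasible for $C_c$ iff $F{\downarrow}\emptyset\le c$, and such patterns are closed under unions on disjoint sets of elements.*

*(c) A world of $C$ that contains $c$ lies in $C_c$ and in no other class $C_{c'}$.*

Let $\mathcal O_c$ be the set of inclusion-minimal infeasible patterns of $C_c$. By (b), each is the image of a reduced $\emptyset$-tree. So $\mathcal O_c$ is a clause set, and $[\mathcal O_c]=C_c$.

**Proposition 7.2.** *If a closed class is not local, it has a feasible pattern $G_0$ such that the class is hard over every feasible $G\supseteq G_0$.*

**Proposition 7.3.** *If $\mathcal O_c$ is not decomposable, then $C_c$ is hard over each of its feasible patterns.*

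Hardness also passes upward from factors.

**Lemma 7.4.** *Suppose $\mathcal O_c$ is decomposable. Each factor is a closed class in a suitable frame. If a factor is hard, then $C_c$ is hard over each of its feasible patterns $G$.*

*Proof.* Let the block be $\mathcal B$, with root $e$. Take a world of $C_c$ on $e\cup\{z\}$, where $z\notin e$. Pull it back along the function that fixes $e$ and sends all other elements to $z$. This gives an assignment to $\mathcal T$ that is invariant under permutations of $\Omega\setminus e$ and contains no member of $\mathcal O_c$. Add its part outside $\mathcal B$ to $D$. A model of the factor, completed by these values, is a world of $C_c$. Its pullbacks in the new frame are restrictions to $\mathcal B$ of pullbacks of that world. So the factor is closed.

Now rename the block so that $e$ avoids the elements of $G$. Then $G$ uses no tuple of $\mathcal B$. Fix a world $A\supseteq G$ of $C_c$ on $e\sqcup X_0$, with $X_0\ne\emptyset$.

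A PDB for the factor with fewer than $|X_0|$ elements is evaluated directly. Otherwise assume that its element set $X$ contains $X_0$. Pull $A$ back along a retraction $e\cup X\to e\cup X_0$, and make the resulting literals outside $\mathcal B$ certain. Then $G$ is certain, and $\Pr(C_c)$ is the probability of the factor. ∎

*Proof of Theorem 4.2.* We show, in all frames and by induction on $r$, that a stable $Q$ is liftable or hard. The remaining assertions follow from Theorems 2.2 and 3.2.

Let $C=C(Q)$ consist of the restrictions of worlds $B$ with $Q(B)\ne0$. This class is closed. Indeed, let $A$ be a restriction of such a $B$, and let $\varphi$ send fresh elements to those of $A$. Then $(\varphi\cup\mathrm{id})^*B$ restricts to $\varphi^*A$, and it has value $Q(B)$ by Definition 2.1(1).

*Claim.* Every feasible pattern extends to a feasible $G$ such that, for some $a\neq0$, we have $Q=a\cdot C$ on all worlds containing $G$.

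By Definition 2.1(2), the pattern lies in a world $G\in C$ all of whose extensions in $C$ have the same value $a$. Some extension has a nonzero value, so $a\ne0$. Any world of $C$ containing the literals of $G$ becomes an extension of $G$ after duplicating elements if necessary. Worlds outside $C$ have value zero. This proves the claim.

If $C$ is empty, then $Q=0$ is liftable. If $C$ is not local, the claim and Proposition 7.2 show that $Q$ is hard.

Otherwise, apply the claim to one representative $c$ of each maximal feasible $\emptyset$-tree, obtaining $G_c$ and $a_c$. By Lemma 7.1(c), $Q=a_c\cdot C_c$ on worlds containing $G_c$. So $Q$ is hard if some $\mathcal O_c$ is not decomposable (Proposition 7.3) or has a hard factor (Lemma 7.4).

In the remaining case all factors are liftable by induction, and therefore every $C_c$ is liftable. Put
$$Q'=Q-\sum_c a_c\cdot C_c .$$
This query is stable. It vanishes outside $C$ and on every world containing some $G_c$, so $C(Q')\subsetneq C(Q)$. If $Q'$ is liftable, so is $Q$. If $Q'$ is hard, so is $Q$, by Theorem 3.2. We repeat the argument with $Q'$. The process stops because there are finitely many local closed classes. ∎

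## 8 RELATED WORK

The closest results are the dichotomies of Dalvi and Suciu (2012) for unions of conjunctive queries, of Gribkoff et al. (2014) for Type-1 queries, and of Amarilli and Ceylan (2022) for homomorphism-closed queries of arity two. All these queries are stable. Kenig and Suciu (2021), Amarilli and Ceylan (2022) and Amarilli (2023) prove hardness of monotone queries with restricted probabilities, which our theorem does not imply. Fink and Olteanu (2016) classify queries with negation that do not repeat a relation symbol; that class is incomparable with ours. For symmetric weights, see Beame et al. (2015).

Several ingredients come from these papers. Dissociation, the minimal choice of crossing literals, and the two cases for path lengths in Appendix A.2 adapt the tight and iterable edges of Amarilli and Ceylan. Our trees are the hierarchical queries of Dalvi and Suciu (2007), with literals in place of atoms. Lemma A.3 extends the link between rank one and factorization used by Gribkoff et al. and by Kenig and Suciu (Lemma 1.2). Interpolating separately for each size of $I$ and $J$ follows Gribkoff et al.

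Two further ideas handle negation and high arity. We leave unwanted tuples uniformly random, and arrange that all the configurations counted are isomorphic, so their unknown number of completions divides out. We also choose an interacting set of maximum size, which makes the edge gadgets independent.

## 9 CONCLUSION

Inclusion/exclusion and independent products account for all tractable equality-free CNF theories and their Boolean combinations, unless #P-hard problems are tractable. Infinitely many clauses and hidden relations do not produce any tractable query outside first-order logic. Under #ETH, no such query has a complexity between polynomial and exponential. A corresponding theorem with equality would have to include determinants.

## A APPENDIX

### A.1 SELECTING LITERALS

Fix a closed class $C$, a finite set $Y$ of elements, and positive rational literal weights $x_\ell$. Let $N_x(F)$ be the total weight of the worlds of $C$ on $Y$ that contain $F$. Write $N(F)$ when all weights are 1. For a pattern $F$ on $Y$, the number $N(F)$ is positive exactly when $F$ is feasible, and it is invariant under permutations of $Y$.

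**Lemma A.1.** *Let $F_0$ be a consistent pattern on $Y$ and $\Lambda$ a set of "optional" literals on $Y$. Give each $\ell\in\Lambda$ a monomial $z_\ell$ of polynomially bounded degree, using a bounded number of variables in total. With an oracle for $\Pr(C)$ on PDBs on $Y$ in which $F_0$ is certain, we can compute in polynomial time all coefficients of*
$$\sum_{F\subseteq\Lambda}N_x(F_0\cup F)\prod_{\ell\in F}z_\ell .$$

*Proof.* Give weight zero to the negations of the literals in $F_0$, and multiply the weight of each $\ell\in\Lambda$ by $1+z_\ell$. The weighted model count expands to the displayed polynomial. Interpolate it on a grid of positive integers. ∎

### A.2 CLASSES THAT ARE NOT LOCAL

We prove Proposition 7.2. A *violation* is a triple $(F,U,V)$ with $F$ infeasible and $F^{U|V}$ feasible. Let $G_0$ be the dissociated pattern of some violation, and let $G\supseteq G_0$ be feasible. Adding $G$ to a copy of that violation on fresh elements gives another violation, because its dissociation maps to $G$.

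Among the violations with $G\subseteq F$ and with $U\cup V$ avoiding the elements of $G$, choose one that minimizes the number of literals meeting both $U$ and $V$. Write $F=B\cup L\cup R\cup E$, according to whether a literal meets neither set, only $U$, only $V$, or both. The set $E$ is nonempty; fix $s\in E$.

**Marks.** Let $L_0=E[V'/V]$ and $R_0=E[U'/U]$. Consider the pairs $(L',R')$ with $L_0\subseteq L'\subseteq L_0\cup L$ and $R_0\subseteq R'\subseteq R_0\cup R$. The *edge pattern* of a pair is $L'\cup E\cup R'$, placed on a fresh copy of $U\cup V\cup U'\cup V'$.

The union of $B$ with the edge patterns of $(L_0\cup L,R_0)$ and $(L_0,R_0\cup R)$ maps to $F^{U|V}$, so it is feasible. Add the edge patterns of further pairs for as long as feasibility allows, and call the result $B^+$. The largest pair is never added, because $F$ is infeasible.

Let $(L_1,R_1)$ be a minimal pair that was not added. Then $L_1\ne L_0$ and $R_1\neq R_0$, since otherwise its edge pattern would fold into one of the first two. Choose $\ell\in L_1\setminus L_0$ and $\ell'\in R_1\setminus R_0$. By minimality, the pairs $(L_1-\ell,R_1)$ and $(L_1,R_1-\ell')$ were added.

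For a bipartite graph $M$ with some marked vertices, obtain $\langle M\rangle$ by adding the following to $B^+$:

- for each left vertex, $L_1-\ell$ on a fresh copy of $U\cup V'$, together with $\ell$ if the vertex is marked;
- for each right vertex, $R_1-\ell'$ on a fresh copy of $V\cup U'$, together with $\ell'$ if the vertex is marked;
- for each edge, the copy of $E$ between its endpoints.

Graph homomorphisms that preserve sides and marks induce maps between these patterns.

**Feasible graphs.** A *marked path* joins a marked left vertex to a marked right vertex. If $M$ has none, each component maps to an edge with only one end marked. Then $\langle M\rangle\le B^+$, so $\langle M\rangle$ is feasible.

Suppose instead that the shortest marked path has length $m$. Let $\Pi_m$ be the path $p_0,\dots,p_m$ with its ends marked. It maps to $M$. Conversely, $M$ maps to $\Pi_m$: send a vertex at distance $i\le m$ from the marked left vertices to $p_i$, and every other vertex to $p_{m-1}$ or $p_m$ according to its side.

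Moreover, $\Pi_{m+2}$ maps to $\Pi_m$, and $\langle\Pi_1\rangle$ is infeasible. So there is $d\in\{1,3,5,\dots\}\cup\{\infty\}$ such that $\langle M\rangle$ is infeasible exactly when $M$ has a marked path of length at most $d$.

Adding copies of $E-s$ between nonadjacent left and right vertices does not affect feasibility. To see this, add one such copy to a feasible pattern of this form, and dissociate the element sets of its two endpoints. The two resulting copies fold into the copies of $L_0$ and $R_0$ at those endpoints, so the dissociation is feasible. Fewer than $|E|$ literals meet both sets. By our minimal choice this is not a violation, so the enlarged pattern is feasible.

**The reduction.** Take left vertices $u_1,\dots,u_n$ and right vertices $v_1,\dots,v_n$. Make $B^+$ and the unmarked patterns of all vertices certain. Between each $u_i$ and $v_j$, make $E-s$ certain and $s$ optional. Selecting this copy of $s$ amounts to selecting the edge $u_iv_j$. Fix $0\le k,k'\le n$.

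*Case $d<\infty$.* Attach to each $u_i$ a certain path of length $d-1$. Put optional marks on its far end (on $u_i$ itself if $d=1$) and on each $v_j$. Let $I,J$ index the selected marks. A selection is feasible iff it has no edge in $I\times J$. Require $|I|=k$, $|J|=k'$ and $n^2-kk'$ selected edges. Then the edges must be exactly the complement of $I\times J$, and $|\mathcal E|-\mathcal E(I,J)$ of them lie in $\mathcal E$.

*Case $d=\infty$.* Attach a leaf, by a certain edge, to each $u_i$ and each $v_j$. Put optional marks on all vertices. Require $k$ marks on the $u_i$ and $n-k$ on their leaves, and likewise $k'$ and $n-k'$ on the other side. A vertex and its leaf cannot both be marked, so exactly one of them is. Let $I,J$ index the marked $u_i,v_j$. A selection is feasible iff its edges lie in $(I\times J^c)\cup(I^c\times J)$. Requiring $k(n-k')+(n-k)k'$ edges forces all of these. The number lying in $\mathcal E$ is $\deg I+\deg J-2\mathcal E(I,J)$, where $\deg$ denotes the sum of degrees in $\mathcal E$.

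In both cases Lemma A.1 can track all the counts mentioned, including $\deg I+\deg J$. There is exactly one feasible selection for each $(I,J)$ of sizes $(k,k')$. These selections differ by permutations of the elements, so they have the same number $N>0$ of completions. For every $m$ we thus obtain $N$ times the number of such pairs with $\mathcal E(I,J)=m$. The sum over $m$ is $N\binom nk\binom n{k'}$, which reveals $N$. Taking $m=0$ and summing over $k,k'$ solves #BIS. The PDBs have $O(n)$ elements, and $G$ is certain in them. ∎

### A.3 TREES AND COLORINGS

From now on $C$ is closed, local and nonempty.

*Proof of Lemma 7.1(a).* One direction holds because $F{\downarrow}\emptyset\le F$. The other is the case $e=\emptyset$, $F_0=\emptyset$ of the following statement, which we prove by downward induction on $|e|$:

> If $F_0\cup F_1$ is infeasible, all literals of $F_1$ contain $e$, and $F_0,F_1$ share no element outside $e$, then $F_1$ can be replaced by an $e$-tree $H\le_eF_1$, fresh outside $e$, so that the union remains infeasible.

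This is trivial for $|e|>r$. Otherwise put each element of $F_1$ outside $e$ in a *cluster* of its own, and call it the center. For each pair of clusters $U,V$ in turn, dissociate them, and add $V'$ to $U$ and $U'$ to $V$.

By locality, each step preserves infeasibility. It also preserves the property that a literal meeting a cluster contains its center. It separates the two clusters, and it never joins clusters that were already separated. At the end, the modified $F_1$ maps back to the original, fixing $e$, and no literal meets two clusters. The literals meeting the cluster with center $a$ all contain $e\cup\{a\}$. Apply the induction hypothesis to each cluster in turn. ∎

A *complex* on a finite nonempty set $X$ is a nonempty family $\Delta$ of subsets of $X$, called *faces*, that is closed under taking subsets. A *coloring* $\sigma$ gives each face $e$ a *color* $\sigma(e)$, which is a maximal admissible $e$-tree, taken up to equivalence. An $\emptyset$-tree is *admissible* if it is feasible. For $e\ne\emptyset$, an $e$-tree $H$ is admissible if
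$$H{\downarrow}e'\le_{e'}\sigma(e')\quad\text{for all }e'\subsetneq e.$$
Thus the colors available for a set depend only on the colors of its proper subsets.

Write $\sigma+\alpha$ for the extension of $\sigma$ by a color $\alpha$ of a minimal non-face. Write $[\sigma]$ for the union of the trees $\sigma(e)$, where the elements of $\sigma(e)$ outside $e$ are *private*: they lie outside $X$ and in no other tree. A pattern $F$ is *compatible* with $\sigma$ if $F{\downarrow}e\le_e\sigma(e)$ for every face $e$. Compatible patterns are feasible, by Lemma 7.1(a).

**Lemma A.2.**

*(a) If $F$ is compatible with $\sigma$, then every minimal non-face has a color $\alpha$ such that $F$ is compatible with $\sigma+\alpha$.*

*(b) If $F$ is feasible and $\sigma(e)\le_eF$ for every face $e$, then $F$ is compatible with $\sigma$.*

*(c) A pattern $F$ is feasible if it satisfies the two conditions below. In particular, $[\sigma]$ is feasible.*

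1. *If a literal of $F$ has support $e\subseteq X$, then $e$ is a face and the literal is in $\sigma(e)$.*
2. *For $e\subseteq X$ and $b\notin X$, the set of literals of $F$ containing $e\cup\{b\}$ is empty or is $\le_e\sigma(e')$ for some face $e'\supseteq e$.*

*Proof.* (a) If $g$ is the non-face, then $F{\downarrow}g$ is admissible. Take a maximal admissible tree above it.

(b) By induction on $|e|$, the tree $F{\downarrow}e$ is admissible. It lies above $\sigma(e)$, so by maximality the two are equivalent.

(c) We show by downward induction on $|e|$, for $e\subseteq X$, that if $H\le_eF$ is a nonempty $e$-tree, then $e$ is a face and $H\le_e\sigma(e)$. Literals with support $e$ are covered by (1). Consider a nonempty branch, which is an $(e\cup\{a\})$-tree, and let $b\notin e$ be the image of $a$. If $b\in X$, apply the induction hypothesis to $e\cup\{b\}$. If $b\notin X$, apply (2). Either way the branch is $\le_e\sigma(e')$ for a face $e'\supseteq e$. Since $\sigma(e')$ is admissible, the branch is $\le_e\sigma(e)$. The maps of the branches combine, because branches are disjoint outside $e$. Finally, $e=\emptyset$ gives $F{\downarrow}\emptyset\le\sigma(\emptyset)$, so $F$ is feasible. ∎

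Let $W(\sigma)$ be the set of worlds on $X$ compatible with $\sigma$. It has three properties.

- It is nonempty: extend $[\sigma]$ to a world of $C$, apply (b), and restrict to $X$.
- By (a), $W(\sigma)=\bigcup_\alpha W(\sigma+\alpha)$, where $\alpha$ ranges over the colors of any one minimal non-face.
- A tuple whose support is a face $e$ has the same value throughout $W(\sigma)$, namely the value it has in $\sigma(e)$.

*Proof of Lemma 7.1(b), (c).* Suppose $F{\downarrow}\emptyset\le c$. Give $\emptyset$ the color $c$, and use Lemma A.2(a) to color all subsets of a set containing the elements of $F$. The unique compatible world contains $F$ and lies in $C_c$. The converse is immediate.

Each branch of an $\emptyset$-tree has an element common to all its literals. It therefore maps into one side of a disjoint union, which proves closure under such unions.

Part (c) follows from the maximality of $c$. To see that $C_c$ is closed, let $A\in C_c$ and extend the disjoint union of $A$ and $c$ to a world $B\in C$. If $\varphi$ sends fresh elements to those of $A$, then $(\varphi\cup\mathrm{id})^*B$ lies in $C$ and contains both $c$ and $\varphi^*A$. By (c), $(\varphi^*A){\downarrow}\emptyset\le c$. ∎

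### A.4 A FACTORIZATION LEMMA

Introduce a variable $x_\ell$ for each literal, and put $x^A=\prod_{\ell\in A}x_\ell$.

**Lemma A.3.** *Let $s=(s_1,\dots,s_m)$ range over a product of finite sets. Let $P_s=\sum_{A\in W_s}p_{s,A}\,x^A$, where the $W_s$ are nonempty sets of assignments to one finite set of tuples, and the coefficients are nonzero. Suppose $P_s=\prod_i g_i(s_i)$ for rational functions $g_i(s_i)$. Then the tuples have a partition into $m$ parts, possibly empty and independent of $s$, along which $W_s=\prod_iW_i(s_i)$.*

*Proof.* The polynomial $P_s$ is homogeneous of degree one in the two variables of each tuple $t$. So exactly one irreducible factor $q_t(s)$, taken up to scalars, involves $t$, and it has multiplicity one.

The exponent of an irreducible $q$ in $P_s$ is a sum of functions of the individual $s_i$, and it takes only the values 0 and 1. It therefore depends on at most one coordinate. For fixed $t$, the nonempty sets $\{s:q_t(s)=q\}$ partition the index set, and each is defined by one coordinate. Nonempty sets defined by different coordinates intersect. Hence $q_t$ depends on at most one coordinate.

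Put $t$ in the part of that coordinate, or in the first part if $q_t$ is constant. Tuples sharing an irreducible factor lie in the same part. Thus $P_s$ is a scalar times a product of polynomials on the parts, of which the $i$th depends only on $s_i$. Comparing monomials proves the lemma. ∎

### A.5 INTERACTIONS

We now prove Proposition 7.3. All colorings below give $\emptyset$ the color $c$. Put $P(\sigma)=\sum_{A\in W(\sigma)}x^A$. Two distinct minimal non-faces $f,g$ *interact* over $\sigma$ if the identity
$$P(\sigma+\alpha+\beta)\,P(\sigma)=P(\sigma+\alpha)\,P(\sigma+\beta)\tag{1}$$
fails for some colors $\alpha$ of $f$ and $\beta$ of $g$. Equivalently, coloring $g$ changes the *gain* $\gamma_\alpha(\sigma)=P(\sigma+\alpha)/P(\sigma)$.

If the matrix $(P(\sigma+\alpha+\beta))_{\alpha,\beta}$ has rank one, then $f$ and $g$ do not interact. Indeed, Lemma A.3 gives $W(\sigma+\alpha+\beta)=W_1(\alpha)\times W_2(\beta)$, and taking unions over $\alpha$ and $\beta$ gives (1).

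**Lemma A.4.** *If there is no interaction, for any $X$ and $\sigma$, then $\mathcal O_c$ is decomposable.*

*Proof.* We claim that each irreducible factor of $P(\sigma)$ either is a single variable or has a non-face common to all its tuples. Use downward induction on the complex. If there is at most one minimal non-face, every tuple not containing it is constant on $W(\sigma)$, and the claim follows. If there are two or more, (1) shows that the factor divides some $P(\sigma+\alpha)$ or $P(\sigma+\beta)$, and the induction hypothesis applies.

Now take the complex $\{\emptyset\}$, for which $W(\sigma)$ is the set of all worlds of $C_c$ on $X$. This set is a product along the irreducible factors of $P(\sigma)$. So a minimal infeasible pattern on $X$ uses the tuples of only one factor. Any finitely many tuples of a block therefore belong to one factor once $X$ is large enough. If there are at least two of them, they share an element. Supports are finite, so a block with at least two tuples has a nonempty root. ∎

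We may thus assume that there is an interaction. A set with more than $r$ elements has only one color and cannot interact. **Choose an interacting set $f$ of maximum size**, over all $X$ and $\sigma$. Keeping $X$ and $f$ fixed, choose $\sigma$ with as many faces as possible such that $f$ interacts over $\sigma$ with some $g$.

**Lemma A.5.** *The sets $f$ and $g$ are the only minimal non-faces of $\sigma$.*

*Proof.* Suppose a third one has a color $\omega$. By the choice of $\sigma$, for all colors $\alpha$ of $f$ and $\beta$ of $g$,
$$\gamma_\alpha(\sigma+\beta)=\gamma_\alpha(\sigma+\beta+\omega)=\gamma_\alpha(\sigma+\omega).$$
Then the matrix $P(\sigma+\alpha+\beta)=\gamma_\alpha(\sigma+\omega)P(\sigma+\beta)$ has rank one, a contradiction. ∎

### A.6 HARDNESS FROM AN INTERACTION

Let $G$ be feasible for $C_c$, and rename the other patterns so that they share no element with it. By Lemma A.5, the non-faces are of three kinds. *Row sets* contain $f$ but not $g$, *column sets* contain $g$ but not $f$, and *cell sets* contain both. Row sets and column sets can be colored independently of each other.

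**Step 1: two row states and two column states.** For each row or column set $h$, let $\Theta_h$ be a union of representatives of all $h$-trees, each on its own private elements.

Consider the following greedy procedure. Start with $[\sigma]$. Treat the row sets and then the column sets, each group in a fixed order of nondecreasing size. For each set $h$, scan the literals of $\Theta_h$ in some order, and keep a literal if the whole pattern remains feasible.

The part $H$ kept from $\Theta_h$ is a color. Assume this for the earlier sets. By Lemma A.2(b) and (c), a subset of $\Theta_h$ can then be added exactly when it is admissible. So $H$ is an inclusion-maximal admissible subset. It lies below some color. Adding the representative of that color preserves admissibility, so $H$ already contains that representative.

Every available color arises in this way, by scanning its representative first. The admissibility criterion also shows that the outcome on column sets does not depend on the scanning orders for row sets.

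Form the matrix of the polynomials $P$ of the resulting colorings, indexed by the scanning orders for row sets and those for column sets. Its entries are nonzero. It does not have rank one. Otherwise Lemma A.3, followed by unions, would give $W(\sigma+\alpha+\beta)=W_1(\alpha)\times W_2(\beta)$, and $f,g$ would not interact.

Scanning orders are connected by swaps of adjacent literals. Since cross-ratios telescope, there is a nonsingular $2\times2$ submatrix whose two rows differ by one swap and whose two columns differ by one swap. Let $F_{\rho\kappa}$ and $\sigma_{\rho\kappa}$, for $\rho,\kappa\in\{0,1\}$, be its patterns and colorings. Then
$$P(\sigma_{00})P(\sigma_{11})\ne P(\sigma_{01})P(\sigma_{10}).\tag{2}$$

Let the swapped literals be $\ell_0,\ell_1\in\Theta_{f'}$ for a row set $f'$, and $\ell'_0,\ell'_1\in\Theta_{g'}$ for a column set $g'$. Each swap changes the outcome. So when the scan reaches the pair, either literal can be kept, but not both. Name them so that $F_{\rho\kappa}$ contains $\ell_\rho$ and $\ell'_\kappa$.

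**Step 2: the array.** Choose $u\in f\setminus g'$ and $v\in g\setminus f'$. Let $U$ consist of $u$ and the private elements of the $\Theta_h$ for row sets $h$. Let $V$ consist of $v$ and those for column sets. Take copies $U_1,\dots,U_n$ and $V_1,\dots,V_n$. Let $\pi_{ij}$ rename $U$ to $U_i$ and $V$ to $V_j$, fixing everything else.

Let $Y$ consist of the elements of $G$ and all images of the elements of $X$, $[\sigma]$ and the $\Theta_h$. It has size $O(n)$. The literals $\ell_0,\ell_1$ meet $U$ but not $V$, so each has one copy per row $i$. Likewise $\ell'_0,\ell'_1$ have one copy per column $j$.

For $I,J\subseteq[n]$ with indicator vectors $(\rho_i)$ and $(\kappa_j)$, put
$$F(I,J)=G\cup\bigcup_{i,j}\pi_{ij}(F_{\rho_i\kappa_j}).$$
Define a coloring $\tau$ on $X^*=\bigcup_{i,j}\pi_{ij}(X)$ by giving $\pi_{ij}(h)$ the color $\sigma_{\rho_i\kappa_j}(h)$, renamed by $\pi_{ij}$, for each $h\subseteq X$ that is not a cell set. This is well defined, because row sets contain $u$ and column sets contain $v$. The *content* of cell $(i,j)$ in a world is its assignment to the tuples with support $\pi_{ij}(h)$, where $h$ is a cell set.

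We claim that $F(I,J)\cup\pi_{ij}(A)$ is feasible for $C_c$ for every $A\in W(\sigma_{\rho_i\kappa_j})$. The pattern contains $c$, so by Lemma 7.1 it suffices to show that it is feasible for $C$ with $G$ left out. Extend $\tau$ to all subsets of $\pi_{ij}(X)$, compatibly with $\pi_{ij}(A)$, and apply Lemma A.2(c) on $X^*$. Its first condition holds by construction.

For the second condition, an element $b\notin X^*$ is a copy of a private element belonging to a single set $h$. If $h$ is a row set, $b$ determines the row, and if $h$ is a column set, $b$ determines the column. So all literals containing $b$ come from copies of the same $h$-tree $H$. Suppose one of them, from $\pi_{i'j'}(H)$, contains $e\subseteq X^*$. Then $e\subseteq\pi_{i'j'}(h)$. Sending all copies of $U$ to $U_{i'}$ and all copies of $V$ to $V_{j'}$ fixes $e$ and maps these literals into $\pi_{i'j'}(H)$. This proves the claim.

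Let $\mathcal W$ be the set of worlds of $C_c$ on $Y$ that contain $F(I,J)$. By Lemma A.2(b), they are compatible with $\tau$. Together with the claim, this shows that $\mathcal W\ne\emptyset$, and that the possible contents of cell $(i,j)$ are exactly those occurring in $W(\sigma_{\rho_i\kappa_j})$.

**Step 3: selecting the patterns $F(I,J)$.** Make $G$ and all $\pi_{ij}([\sigma])$ certain, and make all copies of literals of the $\Theta_h$ optional. Fix $1\le k,k'\le n-1$. For a literal $\lambda$ of some $\Theta_h$, the number of copies of $\lambda$ in $F(I,J)$ is the same for all $(I,J)$ of sizes $(k,k')$. Require exactly this number to be selected. Lemma A.1 permits this, with one variable per $\lambda$.

Every feasible selection with these counts is some $F(I,J)$. We verify this in the order of the greedy procedure. Suppose the selection agrees with $F(I,J)$ before $\lambda$, and that $\lambda$ is not in a swapped pair. If $\pi_{ij}(\lambda)\notin F(I,J)$, then the run that produced $F_{\rho_i\kappa_j}$ rejected $\lambda$. So this copy is infeasible together with the literals already present. The selected copies are thus among those in $F(I,J)$, and the count forces equality.

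The outcome before the pair $\ell_0,\ell_1$ does not depend on $I$. At this pair, no row can take both literals, and the required counts are $n-k$ and $k$. So each row takes exactly one, and this defines $I$. The pair $\ell'_0,\ell'_1$ defines $J$ in the same way.

**Step 4: the cells are independent.** We show that the cell contents are mutually independent in a uniformly random world of $\mathcal W$. Here all complexes and polynomials are taken on $Y$.

Let $\Gamma$ be the complex of subsets of $Y$ that contain no $\pi_{ij}(f\cup g)$. It includes the faces of $\tau$ and the support of every literal of $F(I,J)$. Let $\eta$ range over the extensions of $\tau$ to $\Gamma$ with which $F(I,J)$ is compatible. Let $s_{ij}$ range over the extensions of $\tau$ to all subsets of $\pi_{ij}(X)$. These choices can be combined freely, and by the properties of $W$,
$$\mathcal W=\bigcup_{\eta,(s_{ij})}W\big(\eta,(s_{ij})\big).$$

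Every set newly colored by $s_{ij}$ is larger than $f$. By the choice of $f$, it interacts with nothing, so its gains are unchanged when other sets are colored. Coloring the sets one at a time and multiplying the gains gives
$$P\big(\eta,(s_{ij})\big)=P(\eta)\prod_{i,j}\frac{P(s_{ij})}{P(\tau)} .$$
Apply Lemma A.3 and take unions. It follows that $\mathcal W$ is a product along a partition of the tuples, with one part for $\eta$ and one for each cell.

The value of a tuple in the content of cell $(i,j)$ is determined by $s_{ij}$. If the tuple lies outside the part of that cell, its value also does not depend on $s_{ij}$, so it is constant on $\mathcal W$. This proves independence.

**Step 5: interpolation.** Use one variable $x_\ell$ for each literal on $X$ whose support is a cell set. Let $\psi_{\rho\kappa}(x)$ be the expected monomial of the content of a cell with $(\rho_i,\kappa_j)=(\rho,\kappa)$. By symmetry, these four polynomials and $N=|\mathcal W|$ depend only on $n,k,k'$. We compute them with the oracle, by making one $F(I,J)$ certain, with or without a given content of one cell. Put
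$$\theta=\frac{\psi_{00}\psi_{11}}{\psi_{01}\psi_{10}} .$$

We have $\theta(\mathbf 1)=1$, but $\theta$ is not identically 1. Suppose it were. Multiply $\psi_{\rho\kappa}$ by the monomial of the literals that $\sigma_{\rho\kappa}$ fixes on the remaining tuples of $X$. This monomial is the product of a factor depending on $\rho$ and a factor depending on $\kappa$. We would obtain a matrix of rank one whose entries have the monomials of the sets $W(\sigma_{\rho\kappa})$. Lemma A.3 would then contradict (2).

The polynomial $\psi_{00}\psi_{11}-\psi_{01}\psi_{10}$ has boundedly many variables and degree at most two in each. So we can find $x^*$ with entries in $\{1,2,3\}$ and $\theta(x^*)\ne1$. On the ray $\mathbf 1+t(x^*-\mathbf 1)$, the function $\theta$ is a nonconstant rational function of $t$ of bounded degree. The first $O(n^2)$ nonnegative integers $t$ therefore give $n^2+1$ distinct values of $\theta$.

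For each of these points, use the weights $x$ in the cells $(i,j)\in\mathcal E$ and weight 1 everywhere else. Apply Lemma A.1 as in Step 3, with two more variables on the copies of $\ell_1$ and $\ell'_1$ to track $p=\deg I$ and $q=\deg J$. By Step 4, the coefficient obtained is
$$N\,\psi_{00}^{\,|\mathcal E|-p-q}\,\psi_{10}^{\,p}\,\psi_{01}^{\,q}\sum_{I,J}\theta^{\,\mathcal E(I,J)},$$
where the sum is over the pairs with sizes $k,k'$ and degree sums $p,q$. The prefactor is known and positive. Interpolating in $\theta$ gives the number of these pairs with $\mathcal E(I,J)=0$.

Sum over $k,k',p,q$, and count directly the pairs in which $I$ or $J$ is empty or equal to $[n]$. This solves #BIS using PDBs with $O(n)$ elements in which $G$ is certain, and completes the proof of Proposition 7.3. ∎
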